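# Online PCA with Optimal Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online PCA, a learner picks a $k$-dimensional subspace of $\mathbb R^n$ before each of $T$ points arrives and pays the squared distance of the point from it. Nie, Kotłowski and Warmuth determined the minimax regret up to a constant factor. We determine it up to a factor $1+o(1)$ as $k$ grows.

If $T/k\to\infty$ and $k/n\to\alpha<1$, the minimax regret is $(\kappa(\alpha)+o(1))\sqrt{kT}$, where $\kappa(\alpha)$ is given by a variational formula and $0.912<\kappa(0)<0.993$. A new algorithm attains this constant, which is smaller than the constants in the bounds for Gradient Descent (GD) and Matrix Exponentiated Gradient (MEG). Diagonal instances cannot force it, so PCA is strictly harder than its expert version.

With a loss budget the picture is different. We give the asymptotic minimax regret explicitly and show that MEG attains it.

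## 1 Introduction

In trial $t$ of online Principal Component Analysis (PCA) [2], the algorithm draws a projection matrix $P_t$ of rank $k$. It then receives a positive semidefinite instance $X_t$ and suffers loss $\operatorname{tr}((I-P_t)X_t)$. An instance is *sparse* if its trace is at most one, as for the outer product of a unit vector. It is *dense* if we only require $X_t\preceq I$.

The possible means $W_t=\mathbb EP_t$ form the set $\mathcal W_k=\{0\preceq W\preceq I:\operatorname{tr}W=k\}$. Let $\Lambda_k$ denote the sum of the $k$ largest eigenvalues, and let $C_t=X_1+\dots+X_t$. The *regret* is
$$\Lambda_k(C_T)-\sum_{t=1}^T\operatorname{tr}(W_tX_t).$$

Write $R_T$ for the minimax regret on $T$ sparse instances. Write $R^B$ for the minimax regret on sequences whose best subspace has loss at most $B$. With $m=n-k$ and $D=m\ln(n/m)$, Nie, Kotłowski and Warmuth [1] give the bounds
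$$R_T\le m\sqrt{\tfrac{2T}{n}\ln\tfrac nm}+D,\qquad R_T\le\sqrt{\tfrac{kmT}{n}},\qquad R^B\le\sqrt{2BD}+D.$$
The second is for GD. The other two are for Loss MEG, and the last goes back to [2]. They also show that the Loss MEG bounds are tight up to unspecified constants.

We close these gaps for large $k$. For the time horizon we work in the regime
$$k\to\infty,\qquad T/k\to\infty,\qquad k/n\to\alpha\in[0,1),\tag{1}$$
with no other relation between the parameters. We prove three statements.

* The ratio $R_T/\sqrt{kT}$ converges to the constant $\kappa(\alpha)$ defined in (3). This is strictly below $\sqrt{1-\alpha}$, the constant of the GD bound, which is the better of the two bounds above.
* Restricting the instances to diagonal matrices makes the constant strictly smaller.
* As $k\to\infty$, uniformly in $n$ and $B$, we have $R^B=(1-o(1))\rho$, where $\rho>0$ solves $\rho-B\ln(1+\rho/B)=D$.

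**Related work and our contribution:** Later work on online PCA has improved running time [3, 4], memory [5] and adaptivity to the comparator [6]. To our knowledge it has not determined the leading constants. The lower bounds of [1] use i.i.d. diagonal instances, as does the bound of [7] for online caching, which is the diagonal problem. For several other matrix algorithms diagonal instances are known to be the worst case [8].

We borrow several ideas. Potentials that satisfy differential inequalities are standard for experts [9], and [6] uses general trace potentials for matrices. In drifting games, a sum of one-variable potentials is optimal when there are many chips [10]. The exact tightness of exponential weights for many experts, which is the diagonal case with $m=1$, is due to Vovk [11]. Random play under a budget is studied in [12].

Our main new ingredient is a *nonlocal* differential inequality, which accounts for the repulsion between eigenvalues. We show that its solutions give algorithms, and that whenever it has no solution there is an adversary.

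**Outline of the paper:** Section 2 defines $\kappa$, gives the algorithm and compares its bound with that of GD. Section 3 proves the matching lower bound, the separation from diagonal instances and the budget result. Section 4 lists open problems.

## 2 The online algorithm

Scalar functions act on symmetric matrices through their eigenvalues. We write $\varphi[x,y]=(\varphi(x)-\varphi(y))/(x-y)$, with $\varphi[x,x]=\varphi'(x)$.

We use two standard facts (see [13]). First, a Lipschitz function keeps its Lipschitz constant on symmetric matrices under the Frobenius norm. Second, if $Y=\operatorname{diag}(y_i)$ and $\varphi\in C^2$, then
$$\frac{d^2}{du^2}\operatorname{tr}\varphi(Y+uX)\Big|_{u=0}=\sum_{i,j}\varphi'[y_i,y_j]X_{ij}^2.\tag{2}$$
The third derivative is a similar sum of second divided differences of $\varphi'$.

### 2.1 Potentials

Let $\mathcal F$ be the set of nonnegative, nondecreasing, convex, 1-Lipschitz functions on $\mathbb R$. For a measure $q$, put
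$$Q(\varphi,q)=\iint\varphi'[x,y]\,q(dx)\,q(dy).$$
For a function $f(x,\tau)$, a prime denotes the derivative in $x$ and a dot the derivative in $\tau$.

**Definition 1.** A *potential* of length $S$ with parameters $(\theta,b)$ is a function $f$ on $\mathbb R\times[0,S]$, with bounded Lipschitz gradient, such that:

* **(P1)** $f(\cdot,\tau)\in\mathcal F$ for all $\tau$, and $f(x,0)\ge x$.
* **(P2)** $f(-\theta,S)\le b$, and $\dot f=0$ on $(-\infty,-\theta]\times[S',S]$ for some $S'<S$.
* **(P3)** $Q(f(\cdot,\tau),q)\le\int(1+2\dot f(x,\tau))\,q(dx)$ for every $\tau$ and every probability density $q$.

Its *cost* is $\theta+b/\alpha$. If $\alpha=0$, we require $b=0$ and the cost is $\theta$. Define
$$c_\alpha(S)=\inf\{\text{cost of a potential of length }S\},\qquad \kappa(\alpha)=\sqrt{2\sup_{S>0}c_\alpha(S)}.\tag{3}$$

Condition (P3) is preserved by convolution in $x$. If $f$ is $C^2$ in $x$, it extends to all probability measures. Since $Q\ge0$, it also gives $\dot f\ge-\frac12$, and hence
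$$f(x,\tau)\ge(x-\tau/2)_+.\tag{4}$$
In particular $c_\alpha(S)\ge-S/2$, so the supremum in (3) is nonnegative.

### 2.2 The threshold algorithm

With learning rate $\eta$, the algorithm will use weights of the form $f'+\eta\dot f$. We first modify the potential so that these weights are legal.

**Lemma 1.** *Given a potential and $\delta>0$, there is a function $g$, $C^2$ in $x$ and with bounded Lipschitz gradient, such that:*

* *(a) $g\ge(x-\tau/2-\delta)_+$ and $g(-\theta-\delta,S)\le b$.*
* *(b) $g''\ge-\delta$, and $Q(g,q)\le\int(1+\delta+2\dot g)\,dq$ for all probability measures $q$.*
* *(c) For all small $\eta>0$, we have $0\le g'+\eta\dot g\le1-\eta/2$. Outside a fixed bounded interval of $x$, this expression equals $0$ on the left and $1-\eta/2$ on the right.*

*Proof.* Convolve $f$ in $x$ with a smooth even density on $[-\delta/2,\delta/2]$. This replaces $\theta$ by $\theta+\delta/2$ and bounds $f'''$.

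Let $p=(x-\tau/2)_+$. By (4) and the Lipschitz property, $f-p$ is nonnegative and bounded. Convexity then gives $f'-p'\to0$ as $|x|\to\infty$, uniformly in $\tau$. Since $f'''$ is bounded, also $f''\to0$. Hence $f'[x,y]\to0$ uniformly as $\max(|x|,|y|)\to\infty$.

Let $\chi$ be a smooth cutoff that equals $1$ on $[-1,1]$, vanishes outside $[-2,2]$ and is monotone on each side. Put $h=p+\chi(x/M)(f-p)$. For large $M$ we have $p\le h\le f$ and $0\le h'\le1$. Moreover, $\sup|h''-f''|\to0$ as $M\to\infty$.

The function $1+2\dot h$ is nonnegative and equals $1+2\dot f$ on $[-M,M]$. If $q_0$ is the restriction of $q$ to this interval, then $q_0$ has mass at most one, so
$$Q(h,q)\le Q(f,q_0)+o(1)\le\int(1+2\dot h)\,dq+o(1).$$
Fix $M>S+|\theta|+\delta$ so large that $h$ satisfies (b) with $\delta/2$.

Let $H_0$ be the convolution of $x_+$ with a smooth even density that is positive exactly on $(-1,1)$. Choose a smooth function $a(\tau)\le-\theta-\delta$ with $a=-3M$ on $[0,S']$ and $a(S)=-\theta-\delta$. Put
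$$L=2M+\tfrac\tau2-a(\tau),\qquad H=L\,H_0\Big(\frac{x-\tau/2-2M}{L}\Big),\qquad g=(1-\gamma)h+\gamma H.$$
Note that $H$ vanishes exactly for $x\le a(\tau)$. For small $\gamma>0$, properties (a) and (b) hold.

For (c), we have $\dot H=-H'/2+\dot Lu$, where $u=H_0(y)-yH_0'(y)$ at the argument $y$ of $H_0$. Convexity gives $0\le u\le\min(H',1-H')$, so $H$ satisfies (c). For $|x|\ge2M$ we have $h=p$, which settles (c) there.

For $|x|\le2M$ we have $g'\le1-\gamma/2$, which gives the upper bound. The lower bound is clear where $\dot h=0$. At the remaining points $x\ge a(\tau)+\delta/2$ by (P2), so $g'$ is bounded away from zero. ∎

The algorithm keeps a threshold $s\in[0,S/\eta^2]$, initially zero. For the current cumulative matrix $C$, let
$$Y=\eta(C-sI)-(\theta+\delta)I,\qquad\tau=S-\eta^2s,\qquad W=(g'+\eta\dot g)(Y,\tau).$$

> **Threshold algorithm.** Before each trial, and once after the last, increase $s$ until $\operatorname{tr}W\le k$. Predict with any matrix in $\mathcal W_k$ that dominates $W$. If $s$ reaches $S/\eta^2$ while $\operatorname{tr}W>k$, the algorithm *expires* and predicts arbitrarily from then on.

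**Theorem 1.** *Let $\kappa'>\kappa(\alpha)$. In regime (1), Hedge over a constant number of threshold algorithms eventually has regret at most $\kappa'\sqrt{kT}$ on every sparse sequence.*

*Proof.* Choose $c$ with $\kappa(\alpha)<\sqrt{2c}<\kappa'$, and let $\eta=\sqrt{2ck/T}$, which tends to zero. For each positive multiple $S$ of $\delta$ up to $2c+2\delta$, run the algorithm with a potential of length $S$ and cost at most $c$. Gains lie in $[0,1]$, so combining these copies by Hedge [14] adds regret $O(\sqrt T)=o(\sqrt{kT})$.

We first find a good copy. Let $k'$ be the least integer with $k'(1-\eta/2)>k$. Eventually $k'\le n$. Let $\lambda$ be the $k'$-th largest eigenvalue of $C_T$. Since $\eta^2\lambda\le2c$, some copy has $S-\eta^2\lambda\in[\delta,2\delta]$.

This copy never expires. Indeed, at $s=S/\eta^2$ fewer than $k'$ eigenvalues of $W$ are nonzero, and each is at most $1-\eta/2$. At the end, $\operatorname{tr}W\le k$ and (c) force $s\ge\lambda-O(1/\eta)$. Its final value of $\tau$ is therefore at most $3\delta$.

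For this copy, consider
$$\Phi(C,s)=ks+\eta^{-1}\operatorname{tr}g(Y,\tau).$$
Since $\partial_s\Phi=k-\operatorname{tr}W$, moving the threshold never increases $\Phi$.

Now let $X$ be a sparse instance and put $\psi(u)=\operatorname{tr}g(Y+uX,\tau)$. Work in an eigenbasis of $Y+uX$, with eigenvalues $y_i$. Using (2), the inequalities $X_{ij}^2\le X_{ii}X_{jj}$ and $\operatorname{tr}X\le1$, and (b), we get
$$\psi''(u)\le\sum_{i,j}(g'[y_i,y_j]+\delta)X_{ii}X_{jj}\le\sum_i\big(1+2\delta+2\dot g(y_i,\tau)\big)X_{ii}.$$
By the Frobenius Lipschitz bound, this is at most $1+2\delta+2\operatorname{tr}(\dot g(Y,\tau)X)+O(u)$, with a constant independent of $n$. Integrating twice gives, for small $\eta$,
$$\Phi(C+X,s)-\Phi(C,s)\le\operatorname{tr}(WX)+\tfrac\eta2(1+3\delta).$$

By (a), the initial value of $\Phi$ is at most $nb/\eta$. Its final value is at least $\Lambda_k(C_T)-k(\theta+2\delta+\tau/2)/\eta$. The regret of the copy is thus at most
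$$\frac k\eta\Big(\theta+\frac nkb+4\delta\Big)+\frac\eta2(1+3\delta)T\le\big(\sqrt{2c}+O(\delta)+o(1)\big)\sqrt{kT}.$$
Taking $\delta$ small finishes the proof. ∎

### 2.3 Comparison with GD

**Theorem 2.** *For every $\alpha\in[0,1)$ we have $\kappa(\alpha)<\sqrt{1-\alpha}$. Moreover, $\kappa(0)<0.993$.*

*Proof.* We give two families of potentials. In both, $f'$ and $\dot f$ are constant in $x$ on either side of an interval. Moving points to the nearest point of that interval can only increase $f'[x,y]$. It therefore suffices to check (P3) on the interval.

For the first family, fix $\beta>0$. Let $F$ vanish on $(-\infty,0]$, and let $F'(w)=\min\{1,(e^{\beta w}-1)/\beta\}$ for $w\ge0$. Put
$$x_0=\int_0^\infty(1-F')=\int_0^1\frac{1-u}{1+\beta u}\,du,\qquad f(x,\tau)=F(x+x_0+\beta\tau/2).$$
On the interval, $f''=1+\beta f'=1+2\dot f$ is convex. Thus $f'[x,y]\le(f''(x)+f''(y))/2$, which gives (P3). Hence
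$$c_\alpha(S)\le x_0+\beta S/2.\tag{5}$$
Since $x_0\to0$ as $\beta\to\infty$, this shows $\limsup_{S\to0}c_\alpha(S)\le0$.

For the second family, let $\phi(\tau)=\frac12e^{-16\tau}\chi(\tau)$, where $\chi:[0,S]\to[0,1]$ is smooth, nonincreasing and zero near $S$. Put
$$a(\tau)=\tfrac14\int_\tau^S\phi,\qquad w=x+\tfrac12-a(0),\qquad z=w(1-w).$$
For $w\in[0,1]$ let $f=\frac12w^2-\phi z^2+a$. Extend $f$ with slope $0$ on the left and slope $1$ on the right. Since $(z^2)''\le2$ on $[0,1]$, condition (P1) holds.

Let $m_1,m_2$ be the first two moments of $w-\frac12$ under $q$. Then
$$Q(f,q)=1-\phi\,(8m_2+4m_1^2-1)\le\int\big(1-\phi\,(1-8z)\big)\,dq.$$
Also $1+2\dot f\ge1+32\phi z^2-\phi/2$, because $\dot\phi\le-16\phi$. This lower bound exceeds the last integrand by $\frac\phi2(8z-1)^2$, which proves (P3).

Take $\theta=\frac12-a(0)-\alpha$ and $b=\alpha^2/2$, and let $\chi$ tend to $1$. We obtain
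$$c_\alpha(S)\le\frac{1-\alpha}2-\frac{1-e^{-16S}}{128}.\tag{6}$$
Using (5) for small $S$ and (6) otherwise proves the first claim.

For $S\le1/5$, inequality (5) with $\beta=1$ gives $c_0(S)\le2\ln2-0.9<0.487$. For $S\ge1/5$, inequality (6) gives $c_0(S)<0.4926$. Hence $\kappa(0)<0.993$. ∎

## 3 Lower bounds and optimality

Our adversaries generate random sequences without looking at the predictions. Their expected regret therefore bounds the minimax regret from below.

### 3.1 The matching lower bound for sparse instances

Let $G_N$ be the following symmetric $N\times N$ Gaussian matrix. Its diagonal entries are all equal. Their common value and the entries above the diagonal are independent, with mean $0$ and variance $1/N$.

Fix $S$ and $J$, and let $\Delta=S/J$. Consider a one-player *Gaussian game* with $J$ stages, whose state is a symmetric matrix $Y$. In each stage the player chooses a matrix $U$ with $d'\ge0$ orthonormal columns and splits these into blocks of sizes $N_1,N_2,\dots$. The player pays $d'\Delta/2$, and the state becomes
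$$U^\top YU+\sqrt\Delta\,(G_{N_1}\oplus G_{N_2}\oplus\cdots),$$
with independent blocks. After the last stage the player selects a projection $P$ and receives $\operatorname{tr}(PY)$.

Let $V_j(Y)$ be the optimal expected profit with $j$ stages left, so $V_0(Y)=\operatorname{tr}Y_+$. By induction, $V_j$ is convex, monotone, orthogonally invariant and 1-Lipschitz in trace norm. It does not increase when $Y$ is compressed to a subspace. We identify vectors with diagonal matrices.

The next lemma is the main step. It shows that a bound on the value in all dimensions is always certified by functions of a single eigenvalue.

**Lemma 2.** *Suppose $b\ge0$ and $V_J(-\theta I_d)\le bd$ for all $d$. Then there are $f_0,\dots,f_J\in\mathcal F$, with $f_0=x_+$ and $f_J=(x+\theta)_++b$, such that*
$$\mathbb E\operatorname{tr}f_j\big(\operatorname{diag}(x)+\sqrt\Delta\,G_N\big)\le\sum_{i=1}^Nf_{j+1}(x_i)+\frac{N\Delta}2\tag{7}$$
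*for all $j<J$, all $N$ and all $x\in\mathbb R^N$.*

*Proof.* Suppose not, and relax (7) by adding $\gamma\in(0,1]$ to its right side. By Jensen's inequality, the relaxed constraints with $N=1$ and $x=0$ bound every $f_j(0)$. They thus confine $(f_1,\dots,f_{J-1})$ to a set that is compact under locally uniform convergence. Every constraint is closed on this set, by dominated convergence. So for some $\gamma>0$, finitely many relaxed constraints are already infeasible.

These constraints are affine. Separation in finite dimension gives weights $y_\ell\ge0$ such that the weighted sum of their violations of (7) is at least $\gamma$, for all $f_1,\dots,f_{J-1}\in\mathcal F$.

For the constraints with index $j$, let $\nu_{j+1}$ be the weighted sum of the counting measures of the entries of $x$. Let $\mu_j$ be the weighted sum of the expected counting measures of the eigenvalues on the left of (7). Their masses satisfy $|\mu_j|=|\nu_{j+1}|$. With $e_j=\sup_{f\in\mathcal F}\int f\,d(\nu_j-\mu_j)\ge0$, we obtain
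$$\int x_+\,d\mu_0-\sum_{j=1}^{J-1}e_j-\frac\Delta2\sum_{j=1}^J|\nu_j|\ \ge\ \int f_J\,d\nu_J+\gamma.\tag{8}$$

In particular $e_j$ is finite, so testing with constants gives $|\nu_j|\le|\mu_j|$. The integral of $x$ over the top mass $u$ of a measure $\mu$ is
$$\Lambda_u(\mu)=\inf_a\Big\{ua+\int(x-a)_+\,d\mu\Big\}.$$
Testing with $(x-a)_+$ therefore gives
$$\Lambda_u(\nu_j)\le\Lambda_u(\mu_j)+e_j\qquad(0\le u\le|\nu_j|).\tag{9}$$

We now turn the weights into a way of playing. For large $r$, let $x^{(j)}$ concatenate $\lfloor(r+j\sqrt r)y_\ell\rfloor$ copies of the vector of each constraint $\ell$ with index $j-1$. The term $j\sqrt r$ ensures $\dim x^{(j)}\le\dim x^{(j+1)}$. From the state $x^{(j+1)}$, use the copies as blocks, and let $z^{(j)}$ be the resulting eigenvalues. Then
$$V_{j+1}(x^{(j+1)})\ge\mathbb EV_j(z^{(j)})-\tfrac\Delta2r|\nu_{j+1}|-o(r).$$

By the law of large numbers for the independent blocks, the empirical quantile function of $z^{(j)}$ converges in expected $L^1$ distance to that of $\mu_j$. For $0<j<J$, it follows from (9) that
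$$\xi=\max_{i\le\dim x^{(j)}}\big(\Lambda_i(x^{(j)})-\Lambda_i(z^{(j)})\big)_+$$
has mean at most $re_j+o(r)$.

Keep the largest $\dim x^{(j)}$ entries of $z^{(j)}$ and add $\xi$ to the largest one. The result weakly majorizes $x^{(j)}$. Symmetric convex monotone functions respect weak majorization, so $V_j(z^{(j)})\ge V_j(x^{(j)})-\xi$. For the last stage, $\mathbb EV_0(z^{(0)})=r\int x_+\,d\mu_0+o(r)$.

Chaining these bounds and using (8) gives
$$V_J(x^{(J)})\ge r\int f_J\,d\nu_J+r\gamma-o(r).$$
But the hypothesis, monotonicity and the Lipschitz property give
$$V_J(x^{(J)})\le\sum_if_J(x_i^{(J)})=r\int f_J\,d\nu_J+o(r).$$
This is a contradiction. ∎

**Lemma 3.** *Fix $S$, $\delta>0$ and a bound on $|\theta|$ and $b$. For all large $J$, functions as in Lemma 2 yield a potential of length $(1+\delta)^2S$ with parameters $\big((1+\delta)(\theta+3\delta),\,(1+\delta)b\big)$.*

*Proof.* Taking $N=1$ in (7) gives $f_j\le f_{j+1}+\Delta/2$. Hence $|f_j-x_+|$ is bounded independently of $j$ and $J$. Convolve each $f_j$ with a smooth even density on $[-\delta,\delta]$. This preserves (7) and bounds all derivatives in terms of $\delta$.

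For fixed $N$, Taylor's theorem and (2) show that the left side of (7) equals
$$\sum_if_j(x_i)+\frac\Delta{2N}\sum_{i,l}f_j'[x_i,x_l]+O(\Delta^{3/2}),$$
uniformly in $x$ and $j$. Draw the $x_i$ independently from $q$. The double sum then has mean at least $N(N-1)Q(f_j,q)$, and $Q(f_j,q)$ is uniformly bounded. Choosing first $N$ and then $J$ large, we get for all $q$
$$Q(f_j,q)\le1+\frac\delta2+2\int\frac{f_{j+1}-f_j}\Delta\,dq.\tag{10}$$

Next we prolong the sequence. Since $f_J'\ge0$ has bounded second derivative,
$$f_J''\le\sqrt{2\|f_J'''\|_\infty f_J'}\le1+Af_J'$$
for some $A\ge1$ depending only on $\delta$. Put $f_{J+i}(x)=f_J(x+Ai\Delta)$. For $j\ge J$ we have $Q(f_j,q)\le1+2A\int f_j'\,dq$, and convexity gives $f_{j+1}-f_j\ge A\Delta f_j'$. So (10) continues to hold.

Let $\omega$ be a smooth density on $[\delta/(2A),\delta/A]$, and define
$$f(x,\tau)=\int f_{\lfloor(\tau+u)/\Delta\rfloor}(x+\delta)\,\omega(u)\,du.$$
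This function satisfies (P1), because $f_j\ge x-j\Delta/2$. It equals $b$ when $x\le-\theta-3\delta$ and $S-\delta/(2A)\le\tau\le S$.

Its first and second derivatives are bounded independently of $J$. Averaging (10) therefore gives $Q(f,q)\le1+\delta+2\int\dot f\,dq$ for large $J$. The required potential is
$$(1+\delta)\,f\Big(\frac{x}{1+\delta},\frac{\tau}{(1+\delta)^2}\Big).\qquad∎$$

**Theorem 3.** *In regime (1), $\liminf R_T/\sqrt{kT}\ge\kappa(\alpha)$.*

*Proof.* Suppose $0<c<c_\alpha(S_0)$. It suffices to prove the bound $\sqrt{2c}$. Choose $\delta$ with $(1+\delta)(c+3\delta)<c_\alpha(S_0)$, and let $S=S_0/(1+\delta)^2$.

Consider a strategy for the Gaussian game that starts from the zero matrix of some dimension $d$. Let $p=\mathbb E\operatorname{rank}P$, let $v=\mathbb E\operatorname{tr}(PY)$, and let $t/2$ be its expected payment. We claim that, for large $J$, some strategy has
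$$p>\alpha d\qquad\text{and}\qquad v-t/2>cp.\tag{11}$$

Let $\mathcal A$ be the closure of the set of all points $(p/d,(v-t/2)/d)$. Taking direct sums of strategies shows that $\mathcal A$ is convex. Discarding everything and keeping everything give the points $(0,0)$ and $(1,-S/2)$.

If the claim fails, a line separates $\mathcal A$ from $\{(x,y):x>\alpha,\ y>cx\}$. It is not vertical, since $\alpha<1$. Thus $y\le b+\theta x$ on $\mathcal A$, with $\theta\le c$ and $b\le\alpha(c-\theta)$. The two points give $b\ge0$ and $b+\theta\ge-S/2$, so $\theta$ and $b$ are bounded independently of $J$. Moreover,
$$V_J(-\theta I_d)=\sup\,(v-t/2-\theta p)\le bd.$$
Lemmas 2 and 3 now give a potential of length $S_0$ and cost at most $(1+\delta)(c+3\delta)$. This contradiction proves the claim.

Fix a strategy satisfying (11). Approximating its decisions stage by stage, we may assume that they are step functions of the observed noise, constant on finitely many boxes.

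We implement this strategy in continuous time, letting each stage last $\Delta/\eta^2$. A block with orthonormal vectors $u_1,\dots,u_N$ emits instances $xx^\top$ at Poisson rate $N$. Here $x=N^{-1/2}\sum_i\pm u_i$, with independent uniform signs. In this basis,
$$\eta\Big(\sum xx^\top-\frac\Delta{\eta^2}I\Big)$$
has equal diagonal entries and the same mean and covariance as $\sqrt\Delta\,G_N$. We feed it to the strategy as its noise. By the central limit theorem and bounded second moments, the resulting values of $p,v,t$ converge to the Gaussian ones as $\eta\to0$.

For small $\varepsilon>0$, run $r=\lfloor(1+\varepsilon)k/p\rfloor$ independent copies simultaneously on orthogonal subspaces. They fit into $\mathbb R^n$ because $p>\alpha d$. Set $\eta^2=(1+\varepsilon)rt/T$. Stop after $T$ instances, or pad with zero instances if there are fewer.

Let $\Pi_s$ project onto the directions in use at time $s$, and let $A=\int\Pi_s\,ds$ up to the stopping time. Any algorithm gains at rate at most $\Lambda_k(\Pi_s)$. The projections are nested, so these rates integrate to $\Lambda_k(A)$. Hence
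$$R_T\ge\mathbb E\,[\Lambda_k(C_T)-\Lambda_k(A)].$$

By Chebyshev's inequality over the copies, with probability $1-o(1)$ all of the following hold:

* There are fewer than $T$ instances.
* The sum $P$ of the selected projections has rank $K\in[k,(1+2\varepsilon)k]$.
* The final rewards of the copies add up to at least $(1-\varepsilon)rv$.

On this event $W=(k/K)P$ lies in $\mathcal W_k$, and $\operatorname{tr}(WA)=kS/\eta^2=\Lambda_k(A)$. Therefore
$$\Lambda_k(C_T)-\Lambda_k(A)\ge\operatorname{tr}(W(C_T-A))\ge\frac{(1-\varepsilon)rv}{(1+2\varepsilon)\eta}\ge\big(1-O(\varepsilon)-o(1)\big)\frac v{\sqrt{pt}}\sqrt{kT}.$$

Off this event, the difference is at least $-\sqrt k\,\|C_T-A\|_F$. The matrix $C_T-A$ is a stopped compensated jump process with at most $T$ jumps of norm one, so $\mathbb E\|C_T-A\|_F^2\le T$. By Cauchy–Schwarz, this part costs $o(\sqrt{kT})$.

Finally, (11) gives $v>cp+t/2\ge\sqrt{2cpt}$. Let $\varepsilon\to0$. ∎

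To estimate the constant from below, we test (P3) on one and two points. Let $Z$ be a standard Brownian motion.

**Lemma 4.** *For every potential, $f(x+Z_s,\tau-s)-s/2$ is a supermartingale on $[0,\tau]$. Moreover, $f(0,\tau)\ge\sqrt{\pi\tau}/4-\tau/2$.*

*Proof.* By convolution and a limit, we may assume that $f$ is smooth in $x$. Point masses in (P3) give $f''\le1+2\dot f$, and Itô's formula gives the first claim.

Let $F(r,\tau)=(f(r,\tau)+f(-r,\tau))/2$. Equal masses at $\pm r$ give $\frac14(F''+F'/r)-\dot F\le\frac12$. Apply Itô's formula to the norm of a planar Brownian motion with variance $s/2$ per coordinate. This norm has mean $\sqrt{\pi\tau}/2$ at time $\tau$, and $F(r,0)\ge r/2$. The second claim follows. ∎

**Corollary 1.** *In regime (1), $R_T=(\kappa(\alpha)+o(1))\sqrt{kT}$. Here $0<\kappa(\alpha)<\sqrt{1-\alpha}$ and $0.912<\kappa(0)<0.993$.*

*Proof.* Theorems 1–3 give the limit and its upper estimates. Positivity follows from the bound $R_T=\Omega(m\sqrt{T\ln(n/m)/n})$ of [1].

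For the remaining estimate, let $\zeta$ be the first time that $Z_s=\mu s-y$, where $\mu=0.4$ and $y>0$. Put $p=\Pr(\zeta>1)$, $v=\mathbb E[Z_1;\zeta>1]$ and $t=\mathbb E\min(\zeta,1)$. Lemma 4 and Brownian scaling give $c_0(S)\ge(v\sqrt S-tS/2)/p$. Maximizing over $S$ yields $\kappa(0)\ge v/\sqrt{pt}$.

Given $Z_1=z$, the event $\zeta>1$ has probability $1-e^{-2y(z-\mu+y)_+}$. Optional stopping gives $v+\mu(t-p)=y(1-p)$. As $y\to0$, therefore,
$$\frac py\to2\mathbb E(Z_1-\mu)_+<0.4609,\qquad\frac vy\to2\Pr(Z_1>\mu)>0.6891,\qquad\lim\frac ty<1.2382.$$
Hence $\kappa(0)>0.912$. ∎

### 3.2 Diagonal instances are strictly easier

Let $R_T^{\rm diag}$ be the minimax regret on sparse diagonal instances. This is the $m$-set problem on which the sparse lower bounds of [1] are based.

**Theorem 4.** *In regime (1), $\limsup R_T^{\rm diag}/\sqrt{kT}<\kappa(\alpha)$.*

*Proof.* Define a *scalar potential* as in Definition 1, but smooth in $x$ and with (P3) required only for point masses. The proofs of Lemma 1 and Theorem 1 apply to scalar potentials on diagonal instances, since then $\psi''=\sum_ig''(y_i)X_{ii}^2$. The proof of Lemma 3 gives a scalar potential if (7) is known only for $N=1$.

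Let $c^*=\kappa(\alpha)^2/2\in(0,\frac12)$. It thus suffices to find scalar potentials of all lengths $S\le2$ with costs uniformly below $c^*$. By (5), there is $S_0>0$ such that lengths $S\le4S_0$ admit cost $c^*/2$.

Let $S\in[S_0,2]$ and $\delta\le1/2$, and take a potential $f$ of cost at most $c^*+\delta$. By (4), $|\theta|$ is bounded in terms of $\alpha$. All constants below depend only on $\alpha$ and $S_0$. For large $J$ and $\Delta=S/J$, define functions in $\mathcal F$ by
$$v_0=x_+,\qquad v_{j+1}(x)=\big(\mathbb Ev_j(x+Z_\Delta)-\Delta/2\big)_+.$$
Lemma 4 gives $v_j\le f(\cdot,j\Delta)$. Also,
$$\sqrt{j\Delta/(2\pi)}-j\Delta/2\le v_j(0)\le\sqrt{j\Delta/(2\pi)}.$$

Put $\tau_0=\min(S_0/4,10^{-3})$, $i=\lfloor\tau_0/\Delta\rfloor$ and $\omega=\sqrt{\tau_0}/100$. Since $\sqrt\pi/4-1/\sqrt{2\pi}>0.044$, the second part of Lemma 4 gives $f(0,i\Delta)\ge v_i(0)+2\omega$. Both $f(\cdot,i\Delta)$ and its difference from $v_i$ are 1-Lipschitz. So for $h\in[0,1]$,
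$$f(x-h,i\Delta)\ge v_i(x)-h+\omega\,\mathbf 1\{|x|\le\omega\}.\tag{12}$$
The lower bound on $v_j(0)$ also shows that $v_j>0$ on $[-2\omega,\infty)$ for $i\le j\le2i$.

Consider the walk $x_j=-\theta+h+Z_{(J-j)\Delta}$, killed at the first visited index with $v_j(x_j)=0$. Let $A_j$ be the event that it reaches index $j$, and put $t_j=\Delta\sum_{l=j}^{J-1}\Pr(A_l)$. The recursion gives $v_J(x_J)=\mathbb E[v_j(x_j);A_j]-t_j/2$ for every $j$. By Lemma 4 and (12),
$$b\ge f(-\theta,S)\ge v_J(x_J)-h\Pr(A_i)+\omega\Pr(A_i,\,|x_i|\le\omega).\tag{13}$$

Let $p=\Pr(A_{2i})\ge\Pr(A_i)$. We show that the last probability in (13) is at least a constant times $p$. Increasing events of independent variables are positively correlated, by Harris's inequality. Applied to the increments of the walk, this gives $\Pr(A_{2i},\,x_{2i}\ge0)\ge c_1p$ for a constant $c_1>0$.

The stopped walk has variance $t_0$, so
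$$0\le v_J(x_J)\le|x_J|\,p+\sqrt{pt_0}-t_0/2.$$
Hence $t_0=O(p)$. Chebyshev's inequality now gives $\Pr(A_{2i},\,0\le x_{2i}\le M)\ge c_1p/2$ for a constant $M$.

From any point of $[0,M]$, Brownian motion stays above $-2\omega$ for time $i\Delta$ and ends in $[-\omega,\omega]$ with probability at least a constant $c_2>0$. Such paths are not killed. Taking $h=\omega c_1c_2/2$ in (13) yields $v_J(-\theta+h)\le b$.

It follows that $v_0,\dots,v_{J-1},(x+\theta-h)_++b$ satisfy (7) for $N=1$. Lemma 3 gives a scalar potential of length $(1+\delta)^2S$ and cost at most $(1+\delta)(c^*+4\delta-h)$. For small $\delta$ this is at most $c^*-h/2$, and these lengths cover $[4S_0,2]$. ∎

### 3.3 Sequences with a budget

Let $L^*$ be the loss of the best subspace. On dense instances, and so also on sparse ones, Loss MEG with learning rate $\eta$ has loss at most $(\eta L^*+D)/(1-e^{-\eta})$ [1, 2]. Hence
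$$R^B\le\rho(B):=\inf_{\eta>0}\frac{\eta B+D}{1-e^{-\eta}}-B.$$
We have $\rho(0)=D$. For $B>0$, the optimal $\eta$ satisfies
$$D=B(e^\eta-1-\eta),\qquad\rho(B)=B(e^\eta-1)=D+\eta B\le D+\sqrt{2BD}.\tag{14}$$
Moreover, $\rho'(B)=\eta/(1-e^{-\eta})-1$, so
$$\rho(B)\rho'(B)=D\,\frac{\sum_{j\ge2}(j-1)\eta^j/j!}{\sum_{j\ge2}\eta^j/j!}.$$
This weighted mean increases with $\eta$, and $\eta$ decreases with $B$. Thus $\rho^2$ is concave.

**Theorem 5.** *For all $1\le k<n$ and $B\ge0$, we have $R^B\ge(1-8D^{-1/8})\rho(B)$, even for sparse diagonal instances.*

*Proof.* We may assume $D\ge1$. Each instance gives one unit of loss to one of $n$ experts. The algorithm distributes weight $m$ over the experts, with at most one on each.

We allow the last instance to push $L^*$ above $B$. Deleting it then lowers $L^*$ by one and the algorithm's loss by at most one, so it does not decrease the regret.

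First let $B\le D^{3/4}$. Draw experts uniformly until $k+1$ distinct ones have appeared. This takes $n\sum_{i=m}^n1/i$ trials on average, each with expected loss $m/n$. Deleting the last trial gives $R^B\ge R^0\ge D-1$. By (14), this suffices.

Now let $B>D^{3/4}$. Take $\eta$ from (14), and put
$$\beta=e^{-\eta},\qquad\varepsilon=D^{-1/4},\qquad a=(1-\varepsilon)\ln(n/m).$$
Expert $i$ receives losses from an independent Poisson process $N_i$ of rate one. It is *frozen* at the first time $\tau_i$ at which $(1-\beta)s-\eta N_i(s)=a$, and receives no loss afterwards. Let $F(s)$ count the frozen experts. We stop when $F\ge m$ or $L^*>B$. This happens within bounded time, because unfrozen experts have linearly growing loss.

Let $\ell=\int(m-F(s))\,ds$ up to the stopping time. Every algorithm has expected loss at least $\mathbb E\ell$, so $R^B\ge r:=\mathbb E(\ell-L^*)$.

Frozen experts have less loss than all others, so they belong to a best set. The counting process $L^*$ therefore has intensity at most $m-F$. Its compensated version has second moment $\mathbb EL^*\le B+1\le2B$. This gives
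$$r\ge0,\qquad\mathbb E(L^*-\ell)_+\le\sqrt{2B}.\tag{15}$$

We analyze freezing by Wald's change of measure. The martingale $e^{(1-\beta)s-\eta N_i(s)}$ changes the rate to $\beta$. Under the new rate, freezing is certain and has no overshoot. Hence $\Pr(\tau_i<\infty)=e^{-a}$, and conditionally on freezing the process has rate $\beta$ up to time $\tau_i$.

Write $N=N_i(\tau_i)$ and $\rho=\rho(B)$. By (14) and the definition of $\tau_i$,
$$N-\beta\tau_i=\frac D\rho\Big(N-\frac{aB}D\Big).$$
By Wald's identities, the left side has conditional mean zero and variance $\mathbb EN$. So $N$ has conditional mean $aB/D$ and variance $(aB/D)\rho^2/D^2$.

Call the outcome *good* if, without stopping, at least $m$ experts freeze and the $m$ of them with lowest index have total loss at most $B$. We bound the two ways of failing by Chebyshev's inequality.

* The number that freeze has mean $\mu\ge m+\varepsilon D$ and variance at most $D+\mu-m$. It is below $m$ with probability at most $2\varepsilon$.
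* The total loss has conditional mean $(1-\varepsilon)B$ and variance at most $B\rho^2/D^2\le B(2+4B/D)$. It exceeds $B$ with probability at most $6\varepsilon$.

Let $U=(1-\beta)\ell-\eta L^*$. On a good outcome, $\ell$ is the sum of the first $m$ freezing times, so $U\ge ma=(1-\varepsilon)D$. On any outcome, $B\eta^2\le2D$ implies
$$U=(1-\beta)(\ell-L^*)-(\eta-1+\beta)L^*\ge-\eta(L^*-\ell)_+-2D.$$
Together with (15), this gives $\mathbb EU\ge(1-27\varepsilon)D$.

Put $y=\mathbb EL^*$ and $z=\rho'(B)(B-y)/\rho$. Since $\rho=\rho'(B)B+D/(1-\beta)$, the bound on $\mathbb EU$ implies
$$r/\rho\ge1-z-27\varepsilon.$$
On the other hand, applying the Loss MEG bound to our sequence with every learning rate gives $r\le\rho(y)$. By concavity of $\rho^2$,
$$(r/\rho)^2\le1-2z.$$
Eliminating $z$ yields $(1-r/\rho)^2\le54\varepsilon$, which proves the theorem. ∎

Since $\ln(k+1)\le D\le k$, we obtain the following.

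**Corollary 2.** *As $k\to\infty$, the regret bound $\rho(B)$ of Loss MEG is within a factor $1+o(1)$ of the minimax budget regret. This holds uniformly in $n$ and $B$, for sparse and for dense instances. If also $B/D\to\infty$, then $R^B=(1+o(1))\sqrt{2Bm\ln(n/m)}$.*

## 4 Conclusion

At the level of leading constants, the two formulations of online PCA differ. With a budget, MEG is optimal and diagonal instances are hardest. With a time horizon, the bounds for both MEG and GD can be improved, and the adversary needs non-commuting instances.

Several questions remain. We have no closed form for $\kappa(\alpha)$, and our proof gives no rate of convergence to it. The results do not determine the constants for fixed $k$, or for dense instances with a time horizon. For the latter, we expect a variational formula in which (P3) is replaced by a condition on pairs of eigenvalues.

## References

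1. J. Nie, W. Kotłowski, M. K. Warmuth. Online PCA with optimal regrets. ALT 2013, arXiv:1306.3895. Journal version: JMLR 17(173), 2016.
2. M. K. Warmuth, D. Kuzmin. Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension. JMLR 9, 2008.
3. Z. Allen-Zhu, Y. Li. Follow the compressed leader: faster online learning of eigenvectors and faster MMWU. ICML 2017.
4. Y. Carmon, J. C. Duchi, A. Sidford, K. Tian. A rank-1 sketch for matrix multiplicative weights. COLT 2019.
5. G. Buzaglo, D. Garber, E. Hazan, O. Shamir. Nearly optimal online PCA with linear memory. arXiv:2612.21107, 2026.
6. W. Gong, T. Li, X. Wang, Z. Zhang. Instance-optimal matrix multiplicative weight update and its quantum applications. arXiv:2509.08911, 2025.
7. G. S. Paschos, A. Destounis, L. Vigneri, G. Iosifidis. Learning to cache with no regrets. arXiv:1904.09849, 2019.
8. W. M. Koolen, W. Kotłowski, M. K. Warmuth. Learning eigenvectors for free. NIPS 2011.
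9. V. A. Kobzar, R. V. Kohn, Z. Wang. New potential-based bounds for prediction with expert advice. COLT 2020.
10. R. E. Schapire. Drifting games. Machine Learning 43, 2001.
11. V. Vovk. A game of prediction with expert advice. JCSS 56, 1998.
12. J. Abernethy, M. K. Warmuth, J. Yellin. When random play is optimal against an adversary. COLT 2008.
13. R. Bhatia. *Matrix Analysis*. Springer, 1997.
14. Y. Freund, R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. JCSS 55, 1997.
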